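# Online Collaborative Filtering on Graphs with Noisy Ratings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A content-rich platform has about as many items as item-views, so a typical item can be rated only a constant number of times. Banerjee, Sanghavi and Shakkottai showed that on a suitable access graph, every user can still be given a constant fraction of her best possible reward. Their result assumes that a few ratings reveal an item's value without fail. If ratings are noisy, a user with many items sees many that look excellent by chance, and repeating the ratings to remove them drives the competitive ratio to zero.

We show that the assumption can be dropped. Suppose only that $f$ ratings give a constant-factor estimate with probability $3/4$. We give an algorithm under which every user, on every graph and for arbitrary item values, has competitive ratio $\Omega(\min\{1,r/(Z_{\max}f\log\log 4f)\})$. Here $r$ is the number of recommendations per user and $Z_{\max}$ is the inverse-degree parameter of the noiseless theory. There is no further dependence on the size or degrees of the graph.

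More generally, we bound the optimal ratio of every graph from both sides by a family of parameters that interpolates between the makespan and $Z_{\max}$. The noiseless makespan guarantee can fail by a factor linear in the size of the graph, and the factor $\log\log f$ cannot be removed. Finally, global coordination is necessary: every algorithm that uses only nearby feedback loses a factor logarithmic in the degree.

## 1. Introduction

A recommender learns what its content is worth by showing it to people. When content is produced about as fast as it is consumed, there is very little feedback per item. Banerjee, Sanghavi and Shakkottai (2016), henceforth BSS, asked whether good recommendation is possible in this regime when item values have no structure. In their model, an *access graph* specifies which items each user may see, users arrive in random order, and each is shown $r$ items. They obtained competitive ratios $\Omega(r/d^*)$ and $\Omega(r/Z_{\max})$, capped at a constant, for the worst-off user. Here $d^*$ is the makespan of the graph and $Z_{\max}$ is the largest sum of inverse item-degrees at a user.

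These results assume that the best of the explored items can be identified. Either one view reveals a value exactly, or $f$ views give an estimate that is always accurate. Noisy ratings do not have this property. After a constant number of them, an estimate is wrong with constant probability. A user with $\Delta$ items may then have $\Omega(\Delta)$ worthless items that look as good as her best one.

The obvious repair is to rate each explored item $\Theta(\log\Delta)$ times. This divides the competitive ratio by $\log\Delta$, so the ratio vanishes as the platform grows. On a complete graph the logarithm can be avoided by repeatedly eliminating weak items. On a general graph this method is unavailable, since an item that is useless to most of its neighbors may be the best item of the remaining one.

We show that a constant ratio is nevertheless achievable. Our results lead to three qualitative observations.

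- *Good recommendation survives noise.* For a fixed noise level, the $Z_{\max}$ guarantee holds up to a constant factor on every graph.
- *Items need several raters.* Without noise, it is enough that each item can be assigned to one lightly loaded user. With noise, what matters is whether it can be spread over several.
- *Exploration must be coordinated globally.* Without noise, a distributed rule attains the $Z_{\max}$ guarantee. With noise, no rule based on feedback from a bounded distance does.

### 1.1 Summary of Our Contributions

**Model:** We use the finite-population model of BSS and change only the feedback. Each view returns an independent rating, and $f$ ratings give a constant-factor estimate of the value with probability $3/4$.

1. *Exploration via spread partitions.* We define the $k$-spread makespan $\rho_k(G)$, which increases with $k$ from the fractional makespan to $Z_{\max}$. We achieve the ratio $\Omega(\min\{1,r/(\rho_D f\log\log 4f)\})$ with $D=f\,\mathrm{polylog}(f\Delta)$ (Theorem 1).
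2. *Exploration via audited peeling.* If $Z_{\max}$ is below a constant that depends only on the noise and the desired confidence, then one recommendation per user gives each user a near-best item with that confidence (Theorem 2).
3. *Upper bounds.* On every graph, the ratio is $O(r/\rho_{2f})$, and it is $O(r/(f\rho_{2f}))$ if all item degrees are at least $f$ (Theorem 3). The factor $\log\log f$ is necessary on some graphs (Theorem 4).
4. *Failure of local algorithms.* On some biregular graphs with $Z_{\max}<1$, every local algorithm has ratio $O(r/\log\Delta)$ (Theorem 5).

## 2. The Finite-Population Setting with Noisy Ratings

Logarithms are to base 2. The constants $c$, $C$ and those hidden by $O(\cdot)$ are absolute.

### 2.1 System Model

**Access Graph:** We are given a bipartite graph $G(N_U,N_I,E)$ between $n_U$ users and $n_I$ items, with no isolated items. We write $\mathcal N(\cdot)$ for neighborhoods, $d_i$ for the degree of item $i$, and $\Delta$ for the largest user degree. As in BSS,
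$$Z_{\max}(G)=\max_{u\in N_U}\sum_{i\in\mathcal N(u)}d_i^{-1}.$$
The makespan $d^*(G)$ is the smallest possible maximum load when each item is assigned to one neighboring user. Users arrive once each, in uniformly random order. Each is shown at most $r$ distinct neighboring items.

**Ratings:** Item $i$ has an unknown value $V(i)\ge0$ and an unknown rating distribution. Each view returns an independent sample from that distribution. Fix an integer $f\ge1$ and a number $b\ge1$. An estimate of $V(i)$ is *accurate* if it lies in $[V(i)/b,\,bV(i)]$. Our only assumption is the following.

> There is a known rule that turns $f$ ratings of an item into a non-negative number, called a *reading*, which is accurate with probability at least $3/4$.

For example, suppose ratings have mean $V(i)$ and standard deviation at most $\sigma V(i)$, with $\sigma>0$. By Chebyshev's inequality, averaging works with $f=\lceil16\sigma^2\rceil$ and $b=2$. If a rating equals $V(i)$ with probability $3/4$ and is arbitrary otherwise, we can take $f=b=1$.

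**Objective:** Let $R^{\mathcal A}_r(u)$ be the total value of the items that algorithm $\mathcal A$ shows to $u$, and let $R_r^*(u)$ be the total value of her $r$ best neighbors. The competitive ratio is
$$\gamma^{\mathcal A}(G,r)=\inf\frac{\mathbb E[R_r^{\mathcal A}(u)]}{R_r^*(u)}.$$
The infimum is over all values and rating distributions that satisfy the assumption, and all users with $R_r^*(u)>0$.

### 2.2 Exploration via Spread Partitions

**Definition 1 (Spread Makespan).** For an integer $k\ge1$, let $\rho_k(G)$ be the minimum of $\max_u\sum_{i\in\mathcal N(u)}x_{ui}$ over edge weights satisfying
$$\sum_{u\in\mathcal N(i)}x_{ui}=1,\qquad 0\le x_{ui}\le\frac1{\min\{k,d_i\}}.$$

Thus each item is divided among at least $k$ users, or among all its neighbors if it has fewer. The parameter $\rho_k$ is non-decreasing in $k$. Integrality of flows gives $\lceil\rho_1\rceil=d^*$, and $\rho_k=Z_{\max}$ once $k\ge\max_i d_i$.

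**Theorem 1.** *Let $F=f\log\log(4f)$ and $D=\lceil Cf\log^{80}(4f\Delta)\rceil$. There is a polynomial-time randomized algorithm $\mathcal A$ such that, for every $G$ and $r$,*
$$\gamma^{\mathcal A}(G,r)\ \ge\ \frac c{b^4}\min\Big\{1,\frac r{F\rho_D(G)}\Big\}\ \ge\ \frac c{b^4}\min\Big\{1,\frac r{FZ_{\max}(G)}\Big\}.$$

**Remarks:**

- For fixed $f$ and $b$, the last bound has the same order as the noiseless guarantee of BSS for inverse-degree sampling.
- BSS also consider $f$ views per item, with estimates that never fail. Their bound, stated for the infinite-horizon model, scales as $(f+1)^{-(f+1)}(r/(5Z_{\max}+2))^f$. The loss in Theorem 1 is nearly linear in $f$.

*Proof Outline.* We use the weights in Definition 1 to draw a set of raters for each item. We then color the items at random so that each color places a small load on a typical user. Each of the $r$ slots is devoted to one color, on which we run the single-slot algorithm below. The proof is in Section 6.4. ∎

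### 2.3 Exploration via Audited Peeling

Let $r=1$. Fix $0<\delta\le\delta_0$, where $\delta_0$ is a small absolute constant, and put
$$g_0=\lceil\delta^{-1}+\log f\rceil,\quad g_j=g_0+j,\quad J=\lceil200\log g_0\rceil,\quad j^*=\max\{J,\lceil\log\Delta\rceil\},\quad z=\frac{\delta^2}{128Jf}.$$

**Definition 2 (Panels).** A *panel* for item $i$ is a nonempty set $P_i\subseteq\mathcal N(i)$. Write $D_i=|P_i|$. A family of panels is *admissible* if

- **(P1)** $\sum_{i:v\in P_i}1/D_i\le z$ for every user $v$, and
- **(P2)** for every item $i$, either $P_i=\mathcal N(i)$ or $D_i\ge fg_{j^*}^{80}$.

**Time:** The algorithm draws $n_U$ uniform numbers in $[0,1]$ and assigns them, in increasing order, to the arriving users. Users then have independent uniform arrival times. Exploration takes place in consecutive intervals of time, called *windows*.

**Jobs:** The algorithm works at *scales* $j=J,\dots,j^*$. Put $\lambda_J=128J/\delta$, and $\lambda_j=g_j^5$ for $j>J$. A *scale-$j$ job* $(i,Q)$, where $Q\subseteq\mathcal N(i)$, is posted for one window and works as follows.

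- It invites each member of $Q$ independently with probability $\lambda_jf/|Q|$.
- A user who arrives in the window holding exactly one invitation for that window is shown the inviting item. The job collects her rating.
- The job *succeeds* if it collects at least its *quota*, which is drawn uniformly from $\{16jf+1,\dots,32jf\}$.

The first successful scale-$j$ job for $i$ *reveals* the estimate $X_{ij}$, a median of $16j$ readings formed from disjoint ratings collected by that job. Ratings are used in no other way.

The algorithm builds edge sets $E_{j^*}\supseteq\dots\supseteq E_J$ such that each user has at most $2^j$ edges in $E_j$. It also issues *tickets*. A scale-$j$ ticket $(i,t,Q)$ asks the users in $Q$ to keep rating $i$, up to scale $j$, for as long as $i$ appears to be worth more than $t$.

---

**Algorithm 1. APExp: Exploration via Audited Peeling**

1. **Sampling.** In a window of length $\delta$, post the scale-$J$ job $(i,P_i)$ for every item.

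   Then, for each $J<j\le j^*$, run $4g_j$ windows of length $g_j^{-3}$. Half are called *surveys* and half *audits*. Item $i$ is *eligible* at scale $j$ if $D_i\ge fg_j^{80}$. In each of these windows, sample every eligible item independently with probability $g_j^{-20}$, and post the scale-$j$ job $(i,P_i)$ for each sampled item.

2. **Planning.** Call $i$ *retained* if at most $D_i/4$ members of $P_i$ have arrived so far, and at least $D_ig_j^{-3}/2$ arrived in each survey and audit of each scale $j$ at which $i$ is eligible.

   Let $E_{j^*}$ consist of all edges between retained items and users yet to arrive. For $j=j^*,\dots,J+1$, run Peel$(j)$ to obtain $E_{j-1}$ and the scale-$j$ tickets.

3. **Testing.** For $j=J+1,\dots,j^*$, run two windows of length $g_j^{-3}$ with scale-$j$ jobs.

   (a) Call $i$ *crowded* if it has at least $4^{g_j}$ edges in $E_j$. In the first window, post $(i,Q)$ for each crowded item, where $Q$ is its set of neighbors in $E_j$.

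   (b) For each item with a ticket of scale at least $j$, select such a ticket $(i,t,Q)$ with the smallest $t$. In the second window, post $(i,Q)$ if $X_{i,j-1}$ has been revealed and exceeds $b^2t$.

4. **Exploitation.** For each later user $u$, consider all revealed estimates $X_{ij}$ with $(u,i)\in E_j$. Show her the item with the largest such estimate.

---

**Algorithm 2. Peel$(j)$**

Write $g=g_j$, $\eta=g^{-20}$, $\beta=g^{-9}$, $h=2/\eta$ and $w=2^j/(8g)$.

1. Ignore the edges of $E_j$ at crowded items. Of the other edges, put those at ineligible items into $E_{j-1}$, and declare the rest *open*.

   The *bar* $\theta_u$ of user $u$ is the largest $X_{ij}$ among her open neighbors whose job succeeded in some scale-$j$ survey. It is $0$ if there is none. Bars are now fixed. An edge $(u,i)$ is *hot* if it is currently open and $X_{ij}>\theta_u$.

2. For $k=2^{2g-1},\dots,4,2,1$, run the following *round* with an unused scale-$j$ audit. Let $S$ be the set of items whose job succeeded in that audit.

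   (a) *Abandon* every user with more than $h$ hot edges into $S$, by deleting her open edges.

   (b) Declare all items *pending*. Draw independent thresholds $T_i\in[\beta,2\beta]$ with density $(2/\beta)\sin^2(\pi x/\beta)$. An item is *hot* if it is pending and has at least $k$ hot edges. Maintain the estimated loads
   $$L_v=\sum_{i\in S\text{ hot},\ v\in P_i}\frac f{\eta D_i},\qquad \bar L_i=\frac1{D_i}\sum_{v\in P_i}L_v.$$

   (c) While one of the following moves is possible, make the first possible move in a fixed order.

   - *Postpone.* A user with at least one, but fewer than $w$, open edges to pending items moves those edges to $E_{j-1}$. They cease to be open.
   - *Release.* A pending item $i$ with $\bar L_i\le T_i$ ceases to be pending. If it has at least $k$ open edges, sort them by increasing bar, with ties in a fixed order. Let $t$ be the $k$-th bar, and close all but the first $k-1$ edges. Issue the ticket $(i,t,Q)$ with $Q=\{v\in P_i:L_v\le4\beta\}$, using the loads just before the move.

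---

Hotness is defined for all items for the purpose of analysis. The algorithm evaluates it only for items in $S$, whose estimates have been revealed.

**Theorem 2.** *Run APExp with admissible panels. Each user $u$ with a neighbor is shown an item of value at least $b^{-4}\max_{i\in\mathcal N(u)}V(i)$ with probability $1-O(\delta)$. In particular, this holds with $P_i=\mathcal N(i)$ whenever $Z_{\max}(G)\le z$.*

*Proof Outline.* A user consults at most $2^j$ estimates of scale $j$, and each is inaccurate with probability at most $e^{-2j}$. She is therefore unlikely to be misled. The difficulty is to afford the estimates.

A ticket is cheap if its item is worth less than $t$, since testing then stops early. The surveys set the bars so that each user has few items above her bar. A counting argument then shows that some pending item always has a panel with little expensive work left, and the audit is used to find such an item. The same audit guides an unbounded number of adaptive decisions, so it could be overfitted. The random thresholds prevent this. The proof is in Sections 6.1–6.3. ∎

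## 3. Converse Results

All results in this section use the following *flag ratings*. An item is either *good*, with value 1, or *bad*, with value 0. A good item is always rated 1. A bad item is rated 1 with probability $4^{-1/f}$ and 0 otherwise. The minimum of $f$ ratings is a reading with $b=1$.

**Upper Bounds:** The spread makespan limits every algorithm on every graph.

**Theorem 3.** *For every $G$, $r$, $f$ and algorithm $\mathcal A$,*
$$\gamma^{\mathcal A}(G,r)\le\frac{64\,r}{\min\{f,\min_i d_i\}\ \rho_{2f}(G)}.$$

Suppose all item degrees are at least $f$ and $\rho_D=O(\rho_{2f})$. Then Theorems 1 and 3 match up to a factor $O(\log\log 4f)$. The second condition holds in every biregular graph, where $\rho_k=n_I/n_U$ for all $k$. It also holds if every user neighborhood is shared by at least $D$ users, since averaging over identical users gives $\rho_D=\rho_1$.

Theorem 3 also shows that the makespan guarantee does not survive noise. Take $n$ items, each with a private user, and one more user adjacent to all items. Then $d^*=1$, so the noiseless ratio is at least $1/8$ by BSS. But $\rho_2=n/2$, so even for $f=1$ the noisy ratio is at most $128r/n$.

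The doubly logarithmic factor is also necessary.

**Theorem 4.** *For every $f\ge4$, there is a graph with $Z_{\max}\le1/f$ on which every algorithm has $\gamma^{\mathcal A}(G,1)\le27/\log\lfloor\log f\rfloor$.*

**Negative Results:** Call an algorithm *$R$-local* if the list shown to a user depends only on $G$, on shared random coins, on the arrival order so far, and on the lists and ratings of earlier users within distance $R$ of her. Inverse-degree sampling, UCB, and Thompson sampling with independent priors are all 2-local.

**Theorem 5.** *Let $f=1$. For every $m\ge2$ and $R$, there is a graph with all user degrees $m$ and all item degrees $m+1$ on which every $R$-local algorithm has $\gamma^{\mathcal A}(G,r)\le11r/\log m$.*

These graphs have $Z_{\max}<1$, so Theorem 1 gives them a constant ratio.

### 3.1 Proof Outlines of Converse Results

All three proofs use the fact that a good item with few ratings could equally be a bad item that has escaped detection. For Theorem 3, we hide one good item among those that depend on a given group of users for ratings. For Theorem 4, every subset of a small item set is the neighborhood of some user, so any good item may be someone's only good item. For Theorem 5, we use a tree-like graph in which the one congested group of raters cannot be located from nearby feedback. The proofs are in Appendix A.

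## 4. Discussion and Extensions

**Click Feedback:** Suppose ratings lie in $[0,1]$ and item $i$ has mean rating $p_i$. For $0<\epsilon<1$, apply Theorem 2 with $V(i)=e^{p_i}$, $f=\lceil\epsilon^{-2}\rceil$ and $b=e^\epsilon$. If $Z_{\max}\le c_\delta\,\epsilon^2/\log\log(4/\epsilon)$, each user receives an item whose mean is within $4\epsilon$ of her best, with probability $1-O(\delta)$. This extends the logarithm-free guarantee of median elimination from one set of arms to every neighborhood of a graph, even though each user supplies at most one sample.

**Limitations:** We have not optimized constants or exponents, and they are far too large for direct use. On graphs with $\rho_D\gg\rho_{2f}$, our bounds do not determine the order of the optimal ratio. The converse results concern flag ratings, and particular noise distributions may be easier. We do not treat the infinite-horizon model of BSS.

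## 5. Related Work

**Recommendation on Access Graphs:** The model, the worst-user objective, and the use of $d^*$ and $Z_{\max}$ are due to BSS. They note that if a user's top item can be identified with some probability, their bounds scale by that probability. They do not derive such a probability from noisy ratings.

**Bandit Algorithms:** A near-best element of a single set can be found with a constant number of noisy samples per element (Feige et al. 1994; Even-Dar et al. 2006). Scarlett et al. (2019) study best-arm identification in overlapping groups, with gap-dependent bounds on the total number of samples. Baek and Farias (2021) introduce grouped bandits, in which each group can pull only its own arms. The closest result to ours is that of Blanchard and Goyal (2025), who attain the minimax worst-group regret in that model up to logarithmic factors. Their algorithm begins by pulling every arm a logarithmic number of times, which is not possible in the content-rich regime.

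**Sampling, Peeling and Stability:** Random sampling to bound the maxima of overlapping sets appears in the noiseless set-maxima algorithm of Goddard et al. (1993). Our rounds are a form of the peeling procedure of Matula and Beck (1983). The idea of stabilizing a peeling process with one random threshold per vertex comes from the private core decomposition of Dhulipala et al. (2023). The principle that stability allows a sample to be reused adaptively is from Dwork et al. (2015). Lemma 6 is a standard change of measure, as in Mannor and Tsitsiklis (2004), and the proof of Theorem 5 counts dependency chains as in Nguyen and Onak (2008).

## 6. Proofs of Competitive-Ratio Guarantees

Take $\delta_0$ small enough that $g_0\ge256$ and $J\le g_0$. Then $2^J\ge g_0^{200}\ge g_J^{100}$, and $2^j/g_j^{100}$ is increasing in $j$. Hence, for all $j\ge J$,
$$g_j^{100}\le2^j,\qquad f2^j\le2^{g_j},\qquad fz\le1,\qquad\sum_{l>J}g_l^{-2}\le\delta.\tag{1}$$
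The windows have total length at most $\delta+\sum_{j>J}(4g_j+2)g_j^{-3}\le6\delta$.

Every ticket has $|Q|\ge D_i/2$, by Markov's inequality and $\bar L_i\le2\beta$. All invitation probabilities are at most one: at scale $J$ they are at most $\lambda_Jfz=\delta$, and every other scale-$j$ job has $|Q|\ge\min\{fg_j^{80}/2,\,4^{g_j}\}$.

Whether a job succeeds does not depend on the ratings it collects. We may therefore draw all the $X_{ij}$ in advance, independently of each other and of all arrivals and coins, whether or not they are later revealed. A median is inaccurate only if at least half of the readings are. By Hoeffding's inequality,
$$\mathbb P[X_{ij}\text{ is inaccurate}]\le e^{-2j}.\tag{2}$$

### 6.1 Two Preliminary Lemmas

**Lemma 1.** *Consider a scale-$j$ job. Let $A$ be the number of users who arrive in its window holding its invitation, and let $B$ be the number of these who hold another invitation for that window. Suppose $A$ is a sum of independent indicators with mean $\mu\ge128jf$, and $\mathbb EB\le\kappa\mu$. Then the job fails with probability at most $g_j^{-100}+4\kappa$.*

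*Proof.* The job collects $A-B$ ratings. This is at least $32jf$ if $A\ge\mu/2$ and $B\le\mu/4$. By Chernoff's bound, the first condition fails with probability at most $e^{-\mu/8}\le g_j^{-100}$. By Markov's inequality, the second fails with probability at most $4\kappa$. ∎

**Lemma 2.** *Let $T$ be the threshold vector of a round and let $s$ be a fixed vector. The total variation distance between $T$ and $T+s$ is at most $\pi\|s\|_2/\beta$.*

*Proof.* Let $\phi$ be the square root of the density of $T_i$. It is absolutely continuous on $\mathbb R$ and $\|\phi'\|_2=\pi/\beta$. So $\|\phi-\phi(\cdot-s_i)\|_2\le\pi|s_i|/\beta$, which gives
$$\int\phi(x)\phi(x-s_i)\,dx\ge1-\frac{\pi^2s_i^2}{2\beta^2}.$$
The Hellinger affinity $a$ of the two vectors is the product of these integrals, so $1-a\le\pi^2\|s\|_2^2/(2\beta^2)$. The total variation distance is at most $\sqrt{1-a^2}\le\sqrt{2(1-a)}$. ∎

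### 6.2 Performance Analysis: Planning

The first lemma is deterministic.

**Lemma 3.** *Every user has at most $2^j$ edges in $E_j$. If $(u,i)\in E_j\setminus E_{j-1}$ for some $j>J$, then $i$ is crowded at scale $j$, or $u$ is abandoned in Peel$(j)$, or Peel$(j)$ issues a ticket $(i,t,Q)$ with $t\le\theta_u$.*

*Proof.* We claim that each item has fewer than $2k$ open edges at the start of round $k$, and fewer than $k$ at its end. The first statement holds in the first round because crowded items have no open edges. A released item keeps fewer than $k$ open edges, so it suffices to show that every item is released in each round.

Suppose the set $H$ of pending items is nonempty and no user can postpone. Every user with an open edge into $H$ then has at least $w$ of them, so there are at most $2k|H|/w$ such users. By step 2(a), each has at most $h$ hot edges into $S$. A hot item needs $k$ hot edges, so $S$ contains at most $2h|H|/w$ hot items. By (P1) and (1),
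$$\sum_{i\in H}\bar L_i\ \le\ z\sum_vL_v\ \le\ \frac{zf}\eta\cdot\frac{2h|H|}w\ \le\ \frac{32g^{41}}{2^j}|H|\ \le\ \beta|H|.$$
Thus some $i\in H$ has $\bar L_i\le\beta\le T_i$ and can be released. This proves the claim.

In particular, no edge is open after round $k=1$. An edge $(u,i)$ closed by a release has $\theta_u\ge t$, which proves the second assertion.

For the degree bound, note first that $\Delta\le2^{j^*}$. By (P2), an ineligible item has $P_i=\mathcal N(i)$. By (P1), a user therefore has at most $zfg^{80}\le2^j/4$ ineligible neighbors. She postpones at most once per round, so she postpones at most $2gw=2^j/4$ edges. Hence she has at most $2^{j-1}$ edges in $E_{j-1}$. ∎

For the rest of this subsection, fix $j>J$. Condition on the arrivals in the sampling phase, on all the estimates, and on all coins used for sampling and peeling at larger scales. This fixes $E_j$ and the initially open edges. The coins of the scale-$j$ windows and rounds remain independent.

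Suppose a retained item is sampled in a given survey or audit. Lemma 1 applies with $\mu\ge g^2f/2\ge128jf$ and $\kappa=\eta\lambda_jfz\le g^{-15}$. Therefore
$$\mathbb P[\text{its job fails}\mid\text{it is sampled}]\le5g^{-15}.\tag{3}$$

Call a user *unlucky* if she has more than $h$ hot edges after step 1 of Peel$(j)$. Only unlucky users can be abandoned.

**Lemma 4.** *A given user is unlucky with probability at most $16^{-g}$.*

*Proof.* We may assume she has more than $h$ open neighbors. Fix the $h$ of them with the largest $X_{ij}$. If one succeeds in a survey, she is not unlucky. By (3), the probability that none succeeds in a given survey is at most $(1-\eta)^h+5h\eta g^{-15}\le1/4$. There are $2g$ independent surveys. ∎

Call a scale-$j$ ticket $(i,t,Q)$ *hot* if $X_{ij}>t$. Equivalently, item $i$ was hot when it was released. The next lemma is the main step. It shows that the audit controls the load from all hot tickets, including those of items outside the audit.

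**Lemma 5.** *Fix a user $v$ and a round of Peel$(j)$. The sum of $f/D_i$ over the hot tickets $(i,t,Q)$ of this round with $v\in Q$ has expectation at most $6\beta$.*

*Proof.* A *state* of the round consists of the pending items and the open edges. As step 2(c) proceeds, the set of hot items only shrinks. Let $\mathcal E_i(x)$ be the event that in some state, $i$ is hot and $L_v\le x$. A hot ticket for $i$ with $v\in Q$ implies $\mathcal E_i(4\beta)$.

All items for which $\mathcal E_i(5\beta)$ occurs are hot in the first state with $L_v\le5\beta$. Hence we always have
$$\sum_{i:v\in P_i}\frac f{\eta D_i}\,\mathbf 1\{i\in S,\ \mathcal E_i(5\beta)\}\le5\beta.\tag{4}$$
We will prove that
$$\mathbb P[\mathcal E_i(4\beta)]\le\eta^{-1}\,\mathbb P[i\in S,\ \mathcal E_i(5\beta)]+\beta.\tag{5}$$
Multiplying (5) by $f/D_i$, summing over the items with $v\in P_i$, and using (4) and (P1) gives the bound $5\beta+fz\beta\le6\beta$.

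To prove (5), we may assume that $i$ initially has an open edge. It is then retained, eligible and not crowded. Draw invitations and quotas in this round's audit for all eligible items, sampled or not. Compare world 0, in which $i$ is not sampled in this audit, with world 1, in which it is. All other randomness is shared. Write $S_0,S_1$ for the resulting sets $S$, and $\mathbb P_0,\mathbb P_1$ for probabilities in the two worlds.

*Step 1: The two worlds usually start alike.* Let $\mathcal G$ be the event that $S_1=S_0\cup\{i\}$ and that no neighbor of $i$ in $E_j$ is unlucky.

Adding the job of $i$ takes a rating from another job only when some user holds invitations from both. The expected number of ratings lost in this way is at most $\lambda_jf\cdot\eta\lambda_jfz\le fg^{-10}$. Quotas are independent of the numbers of ratings collected. So a job that loses $x$ ratings changes from success to failure with probability at most $x/(16jf)$. Some other job therefore changes status with probability at most $g^{-10}$.

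Item $i$ has fewer than $4^g$ neighbors in $E_j$. Together with (3) and Lemma 4, this gives
$$\mathbb P[\mathcal G^c]\le g^{-10}+5g^{-15}+4^{-g}.\tag{6}$$
The bars and the earlier rounds do not depend on this audit. On $\mathcal G$, the same users are abandoned in both worlds, so step 2(c) starts from the same state. The event $\mathcal G$ does not depend on this round's thresholds.

*Step 2: A small shift of the thresholds hides the difference.* On $\mathcal G$, consider a state in which $i$ is hot. Passing from world 0 to world 1 raises the load of each member of $P_i$ by $f/(\eta D_i)\le g^{-60}\le\beta$, and changes no other load. For every item $a$, it therefore raises $\bar L_a$ by
$$s_a=\frac f{\eta D_i}\cdot\frac{|P_a\cap P_i|}{D_a}.$$
The vector $s$ does not depend on the state. It follows that world 0 with thresholds $T$ and world 1 with thresholds $T+s$ pass through the same states for as long as $i$ is hot. If $\mathcal E_i(4\beta)$ occurs in the former, then $\mathcal E_i(5\beta)$ occurs in the latter.

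We have $\max_as_a\le g^{-60}$, and (P1) gives $\sum_as_a\le fz/\eta\le g^{20}$. Thus $\|s\|_2\le g^{-20}$. Applying Lemma 2 with all other randomness fixed,
$$\mathbb P_0[\mathcal G\cap\mathcal E_i(4\beta)]\le\mathbb P_1[\mathcal G\cap\mathcal E_i(5\beta)]+\pi g^{-11}.$$
The same inequality holds trivially with $\mathbb P_1$ on the left. Also, $\mathcal G$ implies $i\in S_1$, and world 1 has probability $\eta$, so
$$\mathbb P_1[\mathcal G\cap\mathcal E_i(5\beta)]\le\eta^{-1}\,\mathbb P[i\in S,\ \mathcal E_i(5\beta)].$$
Average over the two worlds and add (6). The error terms sum to at most $g^{-9}=\beta$, which proves (5). ∎

### 6.3 Performance Analysis: Testing and Exploitation

*Proof of Theorem 2.* Fix a user $u$ and a best neighbor $i^*$. We may assume $V(i^*)>0$.

In step 3(b), call the scale-$j$ job $(i,Q)$ *wanted* if the selected ticket $(i,t,Q)$ satisfies $X_{i,j-1}>b^2t$, whether or not this estimate has been revealed. Every posted job is wanted. Draw invitations and quotas for all wanted jobs. Call a wanted job *viable* if it would succeed were all wanted jobs posted. A viable job succeeds whenever it is posted, because removing other jobs cannot reduce the ratings it collects.

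We show that each of the following events has probability $1-O(\delta)$.

1. User $u$ arrives after all the windows, item $i^*$ is retained, and $u$ is never abandoned.
2. All the estimates $X_{i^*j}$ are accurate, and so are all $X_{ij}$ with $(u,i)\in E_j$.
3. The scale-$J$ job of $i^*$ succeeds, and so does every job of $i^*$ in step 3(a).
4. Every wanted job of $i^*$ is viable.

*Event 1.* User $u$ arrives during a window with probability at most $6\delta$. By Markov's inequality, more than a quarter of $P_{i^*}$ arrives during sampling with probability at most $24\delta$. By Chernoff's bound, the other retention conditions fail with probability at most $\sum_{j>J}4g_j\exp(-g_j^{77}/8)=O(\delta)$. By Lemma 4, abandonment has probability at most $\sum_{j>J}16^{-g_j}=O(\delta)$.

*Event 2.* The set $E_j$ is determined by arrivals, coins, and estimates of scales larger than $j$. It is therefore independent of the scale-$j$ estimates. By (2) and Lemma 3, the failure probability is at most $\sum_{j\ge J}(2^j+1)e^{-2j}=O(\delta)$.

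*Event 3.* For the scale-$J$ job, apply Lemma 1 with $\mu=\delta\lambda_Jf=128Jf$ and $\kappa=\lambda_Jfz=\delta$.

For the testing phase, condition on all estimates and on the outcomes of sampling and planning. The remaining users then arrive independently. Each falls in a given scale-$j$ testing window with the same probability, which is at least $g_j^{-3}$.

In step 3(a), all members of $Q$ were yet to arrive at planning, so $\mu\ge g_j^2f$. A user belongs to at most $2^j$ of the sets $Q$. We may thus take $\kappa=2^j\lambda_jf/4^{g_j}\le g_j^{-2}$. By Lemma 1 and (1), the failure probabilities sum to $O(\delta)$.

*Event 4.* Let $M_{vj}$ be the sum of the invitation probabilities of user $v$ over all wanted scale-$j$ jobs. A job $(i,Q)$ with $v\in Q$ contributes at most $2\lambda_jf/D_i$.

Suppose a wanted job comes from a ticket of scale $l\ge j$ that is not hot. Then $X_{i,j-1}>b^2t\ge b^2X_{il}$, so one of these two estimates is inaccurate. By (2), this happens to a given item with probability at most $\sum_{l\ge j-1}e^{-2l}$. The hot tickets are covered by Lemma 5, with $2g_l$ rounds at scale $l$. Hence, unconditionally,
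$$\mathbb EM_{vj}\le2g_j^5\Big(\sum_{l\ge j}12g_l^{-8}+fz\sum_{l\ge j-1}e^{-2l}\Big)=O(g_j^{-2}).\tag{7}$$

Condition as for the testing phase above, and suppose $(i^*,Q)$ is a wanted scale-$j$ job. Let $Q'$ be the members of $Q$ who did not arrive during sampling. An item with a ticket is retained, so
$$|Q'|\ge|Q|-D_{i^*}/4\ge\max\{|Q|/2,\ D_{i^*}/4\}.$$
Lemma 1 therefore applies with $\mu\ge g_j^2f/2$ and
$$\kappa=\frac1{|Q'|}\sum_{v\in Q'}M_{vj}\le\frac4{D_{i^*}}\sum_{v\in P_{i^*}}M_{vj}.$$
The last sum is over a fixed set. By (7), $i^*$ has a wanted scale-$j$ job that is not viable with probability $O(g_j^{-2})$. These probabilities sum to $O(\delta)$.

*Conclusion.* Assume all four events. Then $(u,i^*)\in E_{j^*}$. Let $j$ be the smallest scale with $(u,i^*)\in E_j$. We claim that some revealed $X_{ij}$ with $(u,i)\in E_j$ is at least $V(i^*)/b^3$.

If $j=J$ or $i^*$ is crowded at scale $j$, then $X_{i^*j}$ is revealed and accurate, and the claim holds. Otherwise, Lemma 3 gives a scale-$j$ ticket for $i^*$ with $t\le\theta_u$, where $\theta_u$ is the bar in Peel$(j)$. There are two cases.

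- If $\theta_u\ge V(i^*)/b^3$, then $\theta_u$ is positive. It is thus the revealed scale-$j$ estimate of a neighbor of $u$ in $E_j$, and the claim holds.
- If $\theta_u<V(i^*)/b^3$, then $X_{i^*,l-1}\ge V(i^*)/b>b^2t$ for all $J<l\le j$. So $i^*$ has a wanted job at each of these scales. By induction on $l$, each is posted and succeeds. Hence $X_{i^*j}$ is revealed, and the claim holds.

The estimate chosen in step 4 is therefore at least $V(i^*)/b^3$. It is accurate, so its item has value at least $V(i^*)/b^4$. ∎

### 6.4 Performance Analysis: General Graphs and $r$ Slots

*Proof of Theorem 1.* Fix an absolute constant $\delta$ for which Theorem 2 gives success probability at least $1/2$. Then $1/z=O(F)$ and $g_{j^*}=O(\log(4f\Delta))$. Choose $C$ so that $D\ge\max\{4/z,\,2fg_{j^*}^{80}\}$. Let $x$ attain $\rho=\rho_D(G)$.

Call an item *small* if $d_i<4/z$ and *large* otherwise. The algorithm tosses one fair coin to choose between two policies.

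*Policy for small items.* Show each user $r$ uniformly chosen small neighbors, or all of them if she has fewer. A small item has $x_{ui}=1/d_i>z/4$ on each of its edges, so a user has at most $4\rho/z$ small neighbors. Each is shown with probability at least $\min\{1,rz/(4\rho)\}$.

*Policy for large items.* For each large item, let $k_i=\min\{D,d_i\}\ge4/z$. The numbers $k_ix_{vi}$ lie in $[0,1]$ and sum to $k_i$. We can therefore draw a panel $P_i$ of size $k_i$ with $\mathbb P[v\in P_i]=k_ix_{vi}$, for example by systematic sampling. Do this independently for each large item. Also give each large item an independent uniform color from $K=\lceil\max\{4r,48\rho/z\}\rceil$ colors.

For each of the first $r$ colors, form a subgraph as follows.

1. Keep only the items of that color.
2. Delete every user $v$ for whom $\sum_{i:v\in P_i}1/k_i$, taken over these items, exceeds $z/2$.
3. Delete every item that has lost more than half of its panel.

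The surviving panels satisfy (P1). They also satisfy (P2), since each is either a full neighborhood in the subgraph or has size at least $D/2$. Run APExp on each subgraph, using one slot per color. Different slots show different items.

Fix a user $u$ and a large item $i$ among her $r$ best. Condition on $P_i$ and on the color of $i$, and suppose this color is among the first $r$. Item $i$ contributes at most $z/4$ to the sum in step 2 for any user. The other items contribute at most $\rho/K$ in expectation. Thus each user is deleted with probability at most $4\rho/(Kz)\le1/12$.

It follows that $u$ is deleted with probability at most $1/12$, and $i$ is deleted with probability at most $1/6$. Another of her $r$ best items shares the color of $i$ with probability at most $r/K\le1/4$. With probability at least $1/2$, none of these events occurs. In that case, by Theorem 2, the slot for this color gives $u$ expected reward at least $V(i)/(2b^4)$, which we credit to $i$.

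No slot is credited to two items. Each large item $i$ among her $r$ best therefore accounts for expected reward at least $rV(i)/(4Kb^4)$. Combining the two policies,
$$\mathbb E[R_r^{\mathcal A}(u)]\ge\frac12\min\Big\{1,\ \frac{rz}{4\rho},\ \frac r{4Kb^4}\Big\}R_r^*(u)\ge\frac c{b^4}\min\Big\{1,\frac r{F\rho}\Big\}R_r^*(u).$$

The second inequality of the theorem follows from $\rho_D\le Z_{\max}$. Finally, $x$ solves a linear program and each round makes at most $n_U+n_I$ moves. The running time is thus polynomial, counting a reading or a real random draw as one operation. ∎

## Appendix A. Converse Results

Throughout, ratings are flag ratings and $\gamma$ is the competitive ratio of the algorithm. A user with exactly one good neighbor must be shown it with probability at least $\gamma$.

**Lemma 6.** *Let instances $V$ and $V'$ differ only in item $i$, which is bad in $V$ and good in $V'$. Let $A$ be an event which, whenever it occurs, is decided before $i$ has received more than $s$ ratings. Then $\mathbb P_V[A]\ge4^{-s/f}\,\mathbb P_{V'}[A]$.*

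*Proof.* Use the same arrivals, coins and ratings of other items in both runs. With probability at least $4^{-s/f}$, independently of the run on $V'$, the first $\lfloor s\rfloor$ ratings of $i$ under $V$ all equal 1. The two runs then agree until $i$ receives a further rating. ∎

### A.1 Upper Bound: The Spread Makespan

*Proof of Theorem 3.* Let $k_i=\min\{2f,d_i\}$. Form a network with capacity 1 from the source to each item, capacity $1/k_i$ from item $i$ to each neighbor, and capacity $\rho$ from each user to the sink. The cheapest cut whose source side contains exactly the users in $W$ has capacity $\rho|W|+\sum_i\min\{1,|\mathcal N(i)\setminus W|/k_i\}$. By the max-flow min-cut theorem,
$$\rho_{2f}=\max_{\emptyset\ne W\subseteq N_U}\frac1{|W|}\sum_i\phi_i,\qquad\text{where }\ \phi_i=\Big(1-\frac{|\mathcal N(i)\setminus W|}{k_i}\Big)_+.$$

Fix a maximizing $W$ and an item $i$ with $\phi_i>0$. Let $a_i=|\mathcal N(i)\cap W|$, so that $a_i\ge k_i\phi_i$. Let $N_i\le a_i$ be the number of users in $W$ who are shown $i$. In the instance where $i$ is the only good item, $\mathbb EN_i\ge\gamma a_i$. Hence
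$$\sum_{l=1}^f\mathbb P[N_i\ge l]=\mathbb E\min\{N_i,f\}\ge\gamma\min\{a_i,f\}\ge\gamma\,\phi_i\min\{d_i,f\}.$$

Item $i$ has fewer than $2f$ neighbors outside $W$. So for $l\le f$, it has fewer than $3f$ ratings when it is shown to a member of $W$ for the $l$-th time. By Lemma 6, in the instance where all items are bad,
$$\mathbb EN_i\ge\frac\gamma{64}\,\phi_i\min\{d_i,f\}.$$
Sum over $i$ and use $\sum_iN_i\le r|W|$. ∎

### A.2 Upper Bound: The Doubly Logarithmic Factor

*Proof of Theorem 4.* Take $m=\lfloor\log f\rfloor$ items. For each nonempty set $U$ of items, create $t=\lceil mf/2^{m-1}\rceil$ users with neighborhood $U$, and designate one of them. Every item has degree $t2^{m-1}\ge mf$, so $Z_{\max}\le1/f$. Also $n_U\le t2^m\le3mf$.

Put $s=(f/4)\log m$. Let $A(U,i)$ be the event that the designated user for $U$ is shown $i$ while $i$ has fewer than $s$ earlier ratings. Let $\mathbb P_B$ refer to the instance whose set of bad items is $B$.

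In that instance, each $i\notin B$ is the only good item in $B\cup\{i\}$. At most $n_U/s$ items ever receive $s$ or more ratings. Thus, for every $B$,
$$\sum_{i\notin B}\mathbb P_B[A(B\cup\{i\},i)]\ge\gamma\,(m-|B|)-n_U/s.$$
On the other hand, a user is shown at most one item. By Lemma 6, for every $U$,
$$\sum_{i\in U}\mathbb P_{U\setminus\{i\}}[A(U,i)]\le4^{s/f}\sum_{i\in U}\mathbb P_U[A(U,i)]\le\sqrt m.$$

The two left-hand sides have the same average over the $2^m$ subsets. Hence $\gamma m/2\le n_U/s+\sqrt m$, which gives
$$\gamma\le\frac{24}{\log m}+\frac2{\sqrt m}\le\frac{27}{\log m}.\qquad∎$$

### A.3 Negative Result: Local Algorithms

*Proof of Theorem 5.* Regular graphs of any degree $m\ge2$ and arbitrarily large girth exist (Erdős and Sachs 1963). Taking a bipartite double cover, we obtain an $m$-regular bipartite graph $\Gamma$ of girth greater than $2L+2$, where $L$ will be large. Call its two sides *readers* and *hubs*.

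The items of $G$ are the edges of $\Gamma$. Each reader is one user and each hub is a group of $m$ users. A user is adjacent to the items incident to her vertex. Users then have degree $m$ and items have degree $m+1$.

For a vertex $x$ of $\Gamma$, define an instance $V_x$ as follows. For each reader $y\ne x$ within distance $L$ of $x$, the first edge of the shortest path from $y$ to $x$ is good. All other items are bad.

Put $s=\frac14\log m$. For an item $i$ joining reader $u$ to hub $x$, let $A_i$ be the event that $u$ is shown $i$ while $i$ has fewer than $s$ earlier ratings.

*The hub is congested.* In $V_x$, each item at hub $x$ is the only good item of its reader. Only $2m$ users can see these items, so at most $2rm/s$ of them receive $s$ or more ratings. Thus
$$\sum_{i\ni x}\mathbb P_{V_x}[A_i]\ge m\gamma-2rm/s.\tag{8}$$

*The congestion cannot be located.* Fix $i=ux$, and let $V'$ be $V_u$ with $i$ made good. The ball of radius $L$ around $u$ in $\Gamma$ is a tree. For any other reader in it, the paths to $u$ and to $x$ begin with the same edge. So $V'$ and $V_x$ agree on all items whose reader is within distance $L-1$ of $u$.

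Run the algorithm on $V'$ and $V_x$ with the same coins and arrivals. For each user–item pair whose item has the same value in both instances, use the same rating. Call a user *affected* if her list or ratings differ between the runs. An affected user is adjacent to an item on which the instances differ, or lies within distance $R$ of an earlier affected user.

If $A_i$ occurs in only one run, some user in $\mathcal N(i)$ is affected. For any fixed $k$ and sufficiently large $L$, there is then a sequence of $k$ users that starts in $\mathcal N(i)$, has decreasing arrival times, and has consecutive members within distance $R$. There are at most $(m+1)^{1+(R+1)k}$ candidate sequences, and each has decreasing arrival times with probability $1/k!$. Letting $k$ grow, we get
$$|\mathbb P_{V'}[A_i]-\mathbb P_{V_x}[A_i]|\le\epsilon_L,$$
where $\epsilon_L\to0$ as $L\to\infty$, uniformly over $R$-local algorithms.

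*Conclusion.* By Lemma 6, $\mathbb P_{V_x}[A_i]\le\sqrt m\,\mathbb P_{V_u}[A_i]+\epsilon_L$. Also $\sum_{i\ni u}\mathbb P_{V_u}[A_i]\le r$ for every reader $u$. There are equally many readers and hubs, so summing (8) over all hubs gives
$$\gamma\le\frac{8r}{\log m}+\frac r{\sqrt m}+\epsilon_L.$$
For large $L$, this is at most $11r/\log m$. ∎
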